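\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rf}{r^{\mathrm f}_{k,z}}

\title{$k$-Center Clustering with Outliers in Sliding Windows\\
with Memory Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In general metrics, the known sliding window algorithms that approximate
$k$-center within a factor below $4$ use memory exponential in the doubling
dimension $D$ or polynomial in the window length. This is unavoidable when
distances are available only through an oracle on the stored points. We show that
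it can be avoided when the algorithm knows the space that the points come from,
such as $\mathbb R^d$ under any norm or any fixed finite metric. For every fixed
$k$, we give a deterministic $(2+\eps)$-approximation for $k$-center with exactly
$z$ outliers whose memory is nearly linear in $z$, independent of the window
length, and a polynomial of degree $k$ in $D$. If centers may lie outside the
window, ratio $3+\eps$ is attainable with memory polynomial in $k$ as well. Both
ratios are optimal, even for randomized algorithms: any ratio below $2$ requires
$2^{\Omega(D)}$ bits, and any ratio below $3$ requires $D^{\Omega(k)}$ bits.
\end{abstract}

\section{Introduction}
When data arrive continuously and only the recent ones matter, the usual
computational model is the \emph{sliding window} model. The input at each time is
the set $W$ of the last $N$ items, and the algorithm must work in memory much
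smaller than $N$. The \emph{$k$-center problem with $z$ outliers} \cite{CKMN} asks
for $k$ centers that bring all but $z$ points of $W$ within the smallest possible
radius. Discarding $z$ points keeps a few faulty measurements from determining the
result.

Offline, the problem has a polynomial-time $2$-approximation in every metric
\cite{CGK}. In sliding windows, comparable accuracy has been obtained only with
memory exponential in the doubling dimension $D$. Pellizzoni, Pietracaprina and
Pucci \cite{PPP} asked whether other techniques, possibly randomized ones, can
reduce the exponential dependence on $D$ of their space and time bounds. This
paper answers the question for space.

\subsection{Related Work}
Let $\Delta$ be the ratio between the largest and the smallest positive distance
in the stream. The algorithms of \cite{PPP} achieve ratio $23+\eps$ with no
dependence on $D$, and ratio $3+\eps$ with memory larger by a factor
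$(c/\eps)^D$. De Berg, Monemizadeh and Zhong \cite{BMZ} achieve ratio $1+\eps$
with $O((kz/\eps^D)\log\Delta)$ points, and also ask for storage polynomial in
$D$. De Berg, Biabani and Monemizadeh \cite{BBM} rule this out for deterministic
$(1+\eps)$-approximation.

For $z=0$, Cohen-Addad, Schwiegelshohn and Sohler \cite{CSS} gave a
$(6+\eps)$-approximation in general metrics. Giliberti, Hajiaghayi and
Monemizadeh \cite{GHM} recently obtained ratio $4+\eps$ with
$O((k^2/\eps)\log\Delta)$ points and ratio $2+\eps$ with
$O(k\sqrt{(N/\eps)\log\Delta})$ points. Strengthening a bound of \cite{CSS}, they
also proved that ratio $4$ requires $\Omega(\sqrt{kN})$ points for $k\ge2$. A set
of $O(N)$ points has doubling dimension $O(\log N)$, so this bound is exponential
in $D$. It holds in the \emph{distance-oracle model}, where points are opaque and
the algorithm can only ask for the distance between two points that it stores.

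In applications the space is usually known. For Euclidean space with $k=1$ and
$z=0$, this knowledge gives the optimal ratio $2/\sqrt e+\eps$ in memory linear in
the dimension \cite{MEB}, through inequalities specific to that norm. Streaming
over an arbitrary known finite metric was studied in \cite{KPSW}, for the diameter
under insertions and deletions.

\subsection{Our Contribution}
We consider streams from an arbitrary known space $\X$ of doubling dimension $D$,
as defined in Section~\ref{sec:dim}. For example, $D=O(d)$ for any norm on
$\mathbb R^d$, and $D\le\log_2|\X|$ for any finite metric. Let
$b=O(D\log(2/\eps)+\log(k+z+1))$. Our results are the following.

\begin{itemize}
\item A deterministic $(2+\eps)$-approximation with centers in $W$, which stores
$O_k((z+1)b^k\eps^{-1}\log(2\Delta))$ points (Theorem~\ref{thm:two}). For every
fixed $k$, this replaces the factor $(c/\eps)^D$ of \cite{PPP} by a polynomial in
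$D$ and passes the barrier of $4$ of the oracle model. It is new also for $z=0$.
\item A $(3+\eps)$-approximation with centers in $\X$, which is always correct and
stores $O(k^2(z+1)b^2\eps^{-1}\log(2\Delta))$ points in expectation
(Theorem~\ref{thm:three}).
\item A lower bound of $\Omega_k((D/\log D)^{\lfloor(k-3)/2\rfloor})$ bits for
every ratio below $3$, with centers in $W$ or in $\X$
(Theorem~\ref{thm:lbthree}). It applies to all randomized algorithms, however they
encode their state.
\end{itemize}
A standard reduction gives a $2^{\Omega(D)}$ bound for every ratio below $2$
(Theorem~\ref{thm:lbtwo}). Thus, with centers in $\X$, the worst-case dependence
of the memory on the dimension changes at exactly the ratios $2$ and $3$:
\begin{center}
\begin{tabular}{c|ccc}
ratio $\alpha$ & $1<\alpha<2$ & $2<\alpha<3$ & $\alpha>3$\\ \hline
memory & $2^{\Theta(D)}$ & $D^{\Theta(k)}$ & $\mathrm{poly}(k,D)$
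\end{tabular}
\end{center}
Here the upper bound in the first column is that of \cite{BMZ}.

These are results about memory. Our running times are exponential in $kD$, and the
constant hidden by $O_k$ is doubly exponential in $O(k\log k)$. Moreover, $D$ is
the dimension of the space, whereas \cite{PPP} adapts to the dimension of the
stream.

We use several earlier ideas. Attraction points come from \cite{CSS}, and keeping
the $z+1$ latest points of a group from \cite{BMZ}. Our reweighting is that of
\cite{LW,Cla}, and its use for covering follows online set cover \cite{AABN}.
Extending a frozen set of centers by a forward scan appears in \cite{GHM}, a
hierarchy of time intervals with witnesses in \cite{MEB}, and disjoint solutions
as protection against deletions in \cite{MKK}. Hiding a point in a random block is
the plan of the lower bounds of \cite{CSS,GHM}. The main new ingredients are
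Lemma~\ref{lem:drafts}, which uses K\H{o}nig's theorem to find recent points that
are certainly close to forgotten ones, and the multilevel instance of
Section~\ref{sec:lbthree}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} defines the problem and the model. The algorithms are in
Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:lb}.
Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}
The stream consists of points of a metric space $(\X,\dist)$. Repeated points
count as different items. We assume $N>k+z$, write $[a]=\{1,\dots,a\}$, and denote
by $B(c,r)$ the closed ball of $\X$ with center $c$ and radius $r$.

\subsection{Definition of the Problem}
The \emph{radius} of a set of centers is the least $r$ such that all but at most
$z$ points of $W$ are within distance $r$ of the set. In the \emph{standard}
variant we choose at most $k$ centers in $W$, and the optimal radius is
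$r^*_{k,z}(W)$. In the \emph{free} variant we choose them in $\X$, and the infimum
of the radii is $\rf(W)\le r^*_{k,z}(W)$. We call $W$ \emph{$\gamma$-feasible} if
$k$ balls of $\X$ of radius $\gamma$ cover all but at most $z$ of its points.

We assume that the positive distances in the stream lie in a known interval
$[d_{\min},\Delta d_{\min}]$. Given $\eps\in(0,1]$, let $\beta=\eps/21$ and define
the set of \emph{guesses}
\[
\Gamma=\{0\}\cup\{(1+\beta)^i d_{\min}/2:\ 0\le i\le 1+\lceil\log_{1+\beta}(2\Delta)\rceil\}.
\]
Then $|\Gamma|=O(\eps^{-1}\log(2\Delta))$, and
\begin{equation}\label{eq:guess}
W\text{ is $\gamma$-feasible for some }\gamma\in\Gamma\text{ with }
\gamma\le(1+\beta)\rf(W).
\end{equation}
Indeed, if $\rf(W)<d_{\min}/2$ then $W$ is $0$-feasible, and otherwise we can take
the least guess larger than $\rf(W)$.

\subsection{Doubling Dimension}\label{sec:dim}
If every ball of $\X$ is covered by $2^D$ balls of half its radius, then
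$B(a,3\gamma)$ is covered by at most $(6/\beta)^D$ balls of radius $\beta\gamma$.
The ability to list such a cover is all the knowledge of $\X$ that we need.

\begin{Definition}
The space $\X$ is \emph{known, of dimension $D$}, if the algorithm can evaluate
distances and has a fixed procedure $\net(a,\gamma,u)$, with $u\in[\nu]$ and
$\nu\le(6/\beta)^D$, such that the balls $B(\net(a,\gamma,u),\beta\gamma)$,
$u\in[\nu]$, cover $B(a,3\gamma)$.
\end{Definition}

In a normed space, the procedure translates and scales one fixed net. In a finite
space, it may simply list $\X$. As in \cite{KPSW}, the description of the space is
not charged to the memory. Our upper bounds count stored points. The auxiliary
data and the workspace take a proportional number of words, each holding an
arrival time or $O(b)$ bits.

\section{$k$-Center with $z$ Outliers}\label{sec:alg}
Both algorithms keep one data structure per guess. At query time, each structure
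either rejects or returns centers, and we use the answer of the least guess that
does not reject. We fix a guess $\gamma$ and set
\[
L=z+1,\qquad \rho=(1+3\beta)\gamma,\qquad n=(k+z+1)\nu+1,\qquad b=\lceil\ln n\rceil .
\]
Subsection~\ref{sec:cells} develops the common tools, and
Subsection~\ref{sec:three} derives ratio $3+\eps$.
Subsections~\ref{sec:pools} and~\ref{sec:solution} obtain ratio $2+\eps$.

\subsection{Cells and Phases}\label{sec:cells}
The stream is cut into consecutive \emph{epochs}, by a rule given below. A point
that is farther than $2\gamma$ from all previous attraction points of its epoch
becomes the next \emph{attraction point} $a_i$. An epoch has at most $k+z+1$ of
them. For a point $p$, take the first attraction point $a_i$ within $2\gamma$ of
$p$, and let $\tilde p$ be the first point $\net(a_i,\gamma,u)$ within
$\beta\gamma$ of $p$.

An epoch has $n$ \emph{cells}. One is empty, and the others are named by the pairs
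$(i,u)\in[k+z+1]\times[\nu]$. Cell $(i,u)$ has \emph{center} $\net(a_i,\gamma,u)$.
It contains a point $p$ of the epoch if $a_i$ arrived no later than $p$ and
$\tilde p$ is within $(1+2\beta)\gamma$ of the center. Thus the names are
available when the epoch begins, and the cells containing $p$ are determined when
$p$ arrives.

\begin{Lemma}\label{lem:cells}
The following hold in every epoch.
\begin{enumerate}
\item The points of a cell are within $\rho$ of its center.
\item If $B(c,\gamma)$ contains points of the epoch, then they all lie in one cell
whose center is within $\beta\gamma$ of $c$.
\item The set of cells containing a point takes at most $n^2$ values.
\end{enumerate}
\end{Lemma}
\begin{proof}
Property 1 is the triangle inequality. For Property 2, the first point of the
epoch in $B(c,\gamma)$ is within $2\gamma$ of some $a_i$ that arrived no later.
Hence $c\in B(a_i,3\gamma)$, and some $\net(a_i,\gamma,u)$ is within $\beta\gamma$
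of $c$. This center is within $(1+2\beta)\gamma$ of $\tilde p$ for every
$p\in B(c,\gamma)$ in the epoch. For Property 3, the set is determined by
$\tilde p$ and by the number of attraction points when $p$ arrives.
\end{proof}

A \emph{$j$-tuple} is a sequence of $j$ cell names. It \emph{misses} a point if
none of its cells contains the point. A \emph{phase} with parameters
$(j,\delta,m)$ receives some of the points of one epoch and processes them in at
most $m$ \emph{rounds}. Every $j$-tuple $v$ has a weight $w(v)$, initially $1$.
During a round the weights are fixed, and $\mu$ denotes the probability
distribution proportional to them. A received point is \emph{loud} if
\[
\Pr_{v\sim\mu}[v\text{ misses the point}]>\delta,
\]
and \emph{quiet} otherwise. Loud points are stored, and the round ends with its
$L$-th loud point. Each $w(v)$ is then multiplied by $1-x/2$, where $x$ is the
fraction of these $L$ points missed by $v$. After $m$ rounds the phase is
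\emph{complete}, and its $mL$ loud points form its \emph{witness}. The weights are
never stored. They are recomputed from the loud points, one tuple at a time.

\begin{Lemma}\label{lem:witness}
If $j\ge1$ and $m\ge4jb/\delta$, then every $j$-tuple misses at least
$\delta|C|/4>z$ points of the witness $C$ of a complete phase.
\end{Lemma}
\begin{proof}
Each round multiplies the total weight by at most $1-\delta/2$, so the final total
is at most $n^je^{-m\delta/2}\le e^{-m\delta/4}$. Since $1-x/2\ge e^{-x}$ on
$[0,1]$, a tuple that misses $y$ points of $C$ has final weight at least
$e^{-y/L}$. Hence $y\ge\delta mL/4\ge L$.
\end{proof}

In both algorithms, all points of an epoch are given to one phase with $j=k$ and
$m\ge4kb/\delta$. The epoch ends as soon as this phase is complete or the
$(k+z+1)$-th attraction point has been processed.

\begin{Lemma}\label{lem:epoch}
A $\gamma$-feasible window starts in the current epoch or in the previous one.
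\end{Lemma}
\begin{proof}
Otherwise it contains the whole previous epoch, so $k$ balls of radius $\gamma$
cover all but at most $z$ points of that epoch. Each ball contains at most one
attraction point, so the epoch has at most $k+z$ of them. Its phase is therefore
complete. By Lemma~\ref{lem:cells}, some $k$-tuple misses at most $z$ points of
the witness, contradicting Lemma~\ref{lem:witness}.
\end{proof}

We therefore keep only the data of these two epochs, and reject any window that
starts earlier.

\subsection{Ratio $3+\eps$ with Memory Polynomial in $k$}\label{sec:three}
\subsubsection{Algorithm}
The phase of each epoch has parameters $(k,1/2,8kb)$. Each round keeps a list of
independent samples from its distribution $\mu$, initially empty. When a quiet
point arrives, we extend the list, if necessary, until some listed tuple does not
miss it. The point is assigned to the first listed cell that contains it. For each
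round and each listed cell, we store the $L$ most recent points assigned to it.

At query time, let $U$ be the set of stored points of $W$, loud ones included. We
look for at most $k$ centers of the form $\net(p,\gamma,u)$, with $p\in U$, that
cover all but at most $z$ points of $U$ within $\rho$. We reject if there are
none.

\subsubsection{Analysis}
\begin{Theorem}\label{thm:three}
In a known space, the algorithm always returns at most $k$ centers in $\X$ of
radius at most $(3+\eps)\rf(W)$. For every stream and every time, it stores
$O(k^2(z+1)b^2\eps^{-1}\log(2\Delta))$ points in expectation.
\end{Theorem}
\begin{proof}
Suppose that $W$ is $\gamma$-feasible. If one of the $k$ balls contains $p\in U$,
its center is within $\beta\gamma$ of some $\net(p,\gamma,u)$. Together with
Lemma~\ref{lem:epoch}, this shows that $\gamma$ is not rejected.

Suppose now that $\gamma$ is not rejected, and let $p\in W\setminus U$. Then $p$
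shares a cell with $z+1$ more recent stored points. These belong to $U$, so one of
them is within $\rho$ of a returned center, and $p$ is within $3\rho$ of that
center. The radius is thus at most $3\rho$. By \eqref{eq:guess}, the ratio is at
most $3(1+3\beta)(1+\beta)\le3+\eps$.

The rounds and their distributions do not depend on the samples. A sample misses a
quiet point with probability at most $1/2$. By Property 3 of
Lemma~\ref{lem:cells}, a list is longer than $\ell$ with probability at most
$n^22^{-\ell}$, so its expected length is $O(b)$. Hence each of the $O(kb)$
retained rounds of a guess stores $O(kbL)$ points in expectation.
\end{proof}

\subsection{Construction of Candidate Solutions for Ratio $2+\eps$}\label{sec:pools}
For ratio $2$, every forgotten point must be within $2\rho$ of a center. The
difficulty is that the center may have arrived after the point was forgotten.
Consider a round with distribution $\mu$ and threshold $\delta$. For a set $X$ of
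points of the epoch, let
\[
\varphi(X)=\Pr_{v\sim\mu}[\text{every cell of $v$ contains a point of $X$}],
\]
and call $X$ \emph{blocking} if $\varphi(X)>\delta$. If $X$ is blocking and $p$ is
quiet, then some tuple counted by $\varphi(X)$ does not miss $p$. Therefore
\begin{equation}\label{eq:block}
\text{every quiet point of a round is within $2\rho$ of every blocking set.}
\end{equation}
We also need $X$ not to spend two centers on one optimal cluster. We say that $X$
is \emph{matched} to sets $K_1,\dots,K_k$, or to a $k$-tuple of cells, if its
points can be given distinct indices so that each point lies in the set with its
index. We will see that sets with both properties exist among the quiet points of
a round over $j$-tuples, once those points cannot be nearly covered by $j-1$
cells. This suggests nesting the phases.

\subsubsection{Algorithm}
Let
\[
\delta_1=\frac13,\qquad
\delta_j=\frac14\Big(\frac{\delta_{j-1}}{16k^2}\Big)^{k}\quad(2\le j\le k),\qquad
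m=\Big\lceil\frac{80k^2b}{\delta_k^2}\Big\rceil .
\]
A phase of \emph{level} $j\ge1$ has parameters $(j,\delta_j,m)$. A phase of level
$0$ has a single round, in which every received point is loud, so it is complete
after $L$ points. Each epoch is a phase of level $k$.

For $j\ge1$, the time interval of each round of level $j$ is divided into
consecutive phases of level $j-1$, which receive the quiet points of the round.
When one of them is complete, the next starts at the following time step. When a
round or an epoch ends, the unfinished phases inside it are aborted. Every point
is thus passed down from level $k$ until it reaches the level at which it is loud.

Solutions are kept in \emph{pools}. A pool \emph{serves} an interval $I$ of
possible starting times of the window. It consists of a set $E$ of stored points
and of pairwise disjoint subsets of $E$, called \emph{drafts}. A draft is
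\emph{live} while it has at most $k$ points. We set $\dist(p,\emptyset)=\infty$.
The arrival of a point $p$ is handled as follows.

\begin{enumerate}
\item In every pool, if some live draft $X$ has $\dist(p,X)>2\rho$, add $p$ to the
first such draft and to $E$.
\item Update the attraction points, and pass $p$ down the levels until it is loud.
\item If the phase of level $0$ ends now, complete or aborted, create a pool
serving its time interval. The pool has $L$ empty drafts, and $E$ consists of all
points that arrived in the interval. These are available, since they are loud
points of the current rounds.
\item If a phase of level $j-1$ has become complete, where $1\le j\le k$, let $C$
be its witness. Let $I$ be the part of the enclosing round of level $j$ that
precedes the phase. If $I\neq\emptyset$, replace all pools serving subintervals of
$I$ by one pool serving $I$. Its drafts are the $L$ singletons of $C$ if $j=1$,
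and the sets given by Lemma~\ref{lem:drafts} below if $j\ge2$. Its set $E$
consists of the points of the drafts and the loud points of the current rounds of
levels $j,\dots,k$.
\item Discard the data of the phases that have ended, except for their pools. If
the epoch has ended, discard the pools of the epoch before it.
\end{enumerate}
Since rounds and phases are nested, the served intervals and the interval of the
current phase of level $0$ partition the two retained epochs.

\subsubsection{Analysis}
\begin{Lemma}\label{lem:drafts}
Let $2\le j\le k$, and let $C$ be the witness of a phase of level $j-1$ inside a
round of level $j$. Call a $k$-tuple \emph{admissible} if it misses at most $z$
points of $C$. One can compute at most $R_j=\lceil2(kb+L)/\delta_j\rceil$ pairwise
disjoint $j$-subsets of $C$, all blocking for the round, such that at least $z+1$
of them are matched to each admissible tuple.
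\end{Lemma}
\begin{proof}
Assume that an admissible tuple exists, since otherwise the empty family will do.
Let $\mu$ be the distribution of the round, and put $\eta=\delta_{j-1}/4$ and
$\tau=\eta|C|/4$. By Lemma~\ref{lem:witness}, every $(j-1)$-tuple misses at least
$4\tau$ points of $C$. The choice of the parameters gives
\[
4\delta_j=\Big(\frac{\eta}{4k^2}\Big)^k,\qquad
\tau=\frac{\delta_{j-1}mL}{16}\ge\frac{5k^2bL}{\delta_j}\ge kR_j>z .
\]

\emph{Claim.} Let $C'\subseteq C$ satisfy $|C\setminus C'|\le\tau$, and let $v^*$
be admissible. Let $X$ consist of $j$ independent uniform points of $C$. With
probability at least $\delta_j$, $X$ is a blocking $j$-subset of $C'$ matched to
$v^*$.

Call a $j$-tuple \emph{typical} if it misses at most $\tau$ points of $C$. All
points of $C$ are quiet for $\mu$. By Markov's inequality, $v\sim\mu$ is typical
with probability at least $1-4\delta_j/\eta\ge1/2$.

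Fix a typical $v$, and consider the complete bipartite graph between the $j$
entries of $v$ and the $k$ entries of $v^*$. Each point of $C'$ that neither tuple
misses is put on the edge joining the first entries of $v$ and $v^*$ that contain
it. An edge is \emph{heavy} if it carries at least $\tau/k^2$ points. The other
edges carry fewer than $\tau$ points in total.

Suppose that $j-1$ vertices cover all heavy edges. The corresponding cells form a
$(j-1)$-tuple. A point of $C$ missed by this tuple lies outside $C'$, or is missed
by $v$, or is missed by $v^*$, or lies on an edge that is not heavy. There are
fewer than $4\tau$ such points, a contradiction. By K\H{o}nig's theorem, the heavy
edges therefore contain a matching of size $j$, which uses every entry of $v$.

Choosing one point on each edge of this matching gives a $j$-subset of $C'$ that
is matched to $v^*$ and meets every cell of $v$. The random $X$ is such a choice
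with probability at least $(\eta/4k^2)^j\ge4\delta_j$. Let $G$ be the event that
$X$ is a $j$-subset of $C'$ matched to $v^*$. Averaging over $v\sim\mu$, we get
\[
2\delta_j\ \le\ \mathbb E_X[\mathbf 1_G\,\varphi(X)]\ \le\
\delta_j+\Pr[G\text{ and }\varphi(X)>\delta_j],
\]
which proves the claim.

We now choose the sets one at a time. Let $g(v^*)$ be the number of chosen sets
matched to $v^*$, and let $\Phi=\sum2^{-g(v^*)}$, summed over the admissible
tuples. Initially $\Phi\le n^k\le e^{kb}$. During the first $R_j$ steps at most
$kR_j\le\tau$ points are used, so the claim applies to the set $C'$ of unused
points. By averaging, some blocking $j$-subset of $C'$ is matched to tuples that
account for at least a $\delta_j$ fraction of $\Phi$. We find it by enumeration,
and choosing it multiplies $\Phi$ by at most $1-\delta_j/2$. After $R_j$ steps we
have $\Phi\le e^{-L}$, so $g(v^*)\ge L$ for every admissible $v^*$.
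\end{proof}

\begin{Lemma}\label{lem:pool}
A pool serving an interval $I$ has the following properties at all times.
\begin{enumerate}
\item All points of its drafts arrived after $I$.
\item Every point that arrived since the start of $I$ is in $E$ or is within
$2\rho$ of every live draft.
\item If $W$ starts in $I$ and is $\gamma$-feasible, then some live draft is
matched to sets $K_1,\dots,K_k\subseteq W$ of diameter at most $2\rho$ that
together contain all but at most $z$ points of $W$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Property 1 holds by construction. Property 2 is preserved by Step~1, and it holds
trivially when a pool is created in Step~3. In Step~4, a point that arrived since
the start of $I$ is either loud in a current round of level at least $j$, and so
belongs to $E$, or quiet in the current round of level $j$. In the latter case
\eqref{eq:block} applies, because all drafts are blocking. For $j=1$, this is
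because a quiet point $x$ has $\varphi(\{x\})\ge2/3>\delta_1$.

For Property 3, let $B(c_1,\gamma),\dots,B(c_k,\gamma)$ cover all but at most $z$
points of $W$. We will choose $K_i\supseteq W\cap B(c_i,\gamma)$, and call a point
of $W$ an \emph{outlier} if it lies in no $K_i$. We first show that, when the pool
is created, there are $z+1$ drafts each of which is matched to the $K_i$ or
contains an outlier.

If the initial drafts are empty or singletons, this is true with
$K_i=W\cap B(c_i,\gamma)$. Otherwise they come from Lemma~\ref{lem:drafts},
applied to a witness $C\subseteq W$. If $B(c_i,\gamma)$ meets $C$, let $v_i^*$ be
the cell given by Property 2 of Lemma~\ref{lem:cells}, and let $K_i$ consist of
the points of $W$ within $\rho$ of its center. If not, let $v_i^*$ be the empty
cell and let $K_i=W\cap B(c_i,\gamma)$. Then $v^*$ is admissible and
$v_i^*\cap C\subseteq K_i$. Hence $z+1$ initial drafts are matched to the $K_i$.

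The drafts remain disjoint and there are at most $z$ outliers, so one of these
$z+1$ drafts contains no outlier at the current time. It was matched initially.
Each point added to it later lies in some $K_i$ and was farther than $2\rho$ from
the draft. So $K_i$ contained no point of the draft, and index $i$ was unused. The
draft is therefore still matched. In particular it has at most $k$ points, and is
live.
\end{proof}

\begin{Lemma}\label{lem:memory}
The data structure for one guess stores $O_k(Lb^k)$ points.
\end{Lemma}
\begin{proof}
The attraction points and the current phases take $O(kmL)=O_k(bL)$ points. A pool
with $R$ drafts never holds more than $(k+1)(L+R)$ points. Put $R_1=L$, and let
$M_j$ bound the total size of the pools serving times within one phase of level
$j$. Then $M_0\le2(k+1)L$.

The pools serving times within a round of level $j\ge1$ are at most one pool from
Step~4 for this round, the pools of its last complete phase of level $j-1$, and
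the pools of the phase following that one. Hence
\[
M_j\le m\big((k+1)(L+R_j)+2M_{j-1}\big).
\]
We have $m=O_k(b)$, $R_1=L$, and $R_j=O_k(bL)$ for $j\ge2$. By induction
$M_j=O_k(Lb^j)$, and the retained pools hold at most $2M_k$ points.
\end{proof}

\subsection{Computation of the Solution from a Pool}\label{sec:solution}
At query time we take the pool that serves the starting time of $W$. If $W$ starts
in the current phase of level $0$, we create a temporary pool as in Step~3. We
search for a set $Y\subseteq E\cap W$ of at most $k$ points that contains a live
draft and covers all but at most $z$ points of $E\cap W$ within $2\rho$. We return
$Y$, or reject if there is none.

\begin{Theorem}\label{thm:two}
In a known space, the algorithm deterministically returns at most $k$ centers in
$W$ of radius at most
\[
(2+\eps)\,\rf(W)\le(2+\eps)\,r^*_{k,z}(W),
\]
and it stores $O_k((z+1)b^k\eps^{-1}\log(2\Delta))$ points, where
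$b=O(D\log(2/\eps)+\log(k+z+1))$.
\end{Theorem}
\begin{proof}
By Property 2 of Lemma~\ref{lem:pool}, a returned set covers all of
$W\setminus E$ within $2\rho$. Its radius is thus at most $2\rho$.

Suppose that $W$ is $\gamma$-feasible. The pool exists by Lemma~\ref{lem:epoch}.
Take the live draft given by Property 3, which lies in $W$ by Property 1. For each
unused index $i$ such that $K_i$ meets $E$, add one point of $K_i\cap E$. The
resulting set has at most $k$ points and covers every $K_i\cap E$ within $2\rho$,
so $\gamma$ is not rejected. By \eqref{eq:guess}, the ratio is at most
$2(1+3\beta)(1+\beta)\le2+\eps$. The memory bound follows from
Lemma~\ref{lem:memory}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
In this section $\X$ is finite, so it is a known space of dimension
$D=\log_2|\X|$. An algorithm may depend arbitrarily on $\X$, knows the current
time, and has free random bits. It keeps at most $S$ bits between arrivals, and
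must answer each query correctly with probability at least $2/3$. It suffices to
treat $z=0$, since after repeating every item $z+1$ times no point can be left
uncovered.

\subsection{Ratios below 2}
\begin{Theorem}\label{thm:lbtwo}
For all $k\ge1$, $z\ge0$ and $q\ge2$, there is a space with $3q+k-1$ points on
which every algorithm with ratio below $2$, for either variant, needs $\Omega(q)$
bits.
\end{Theorem}
\begin{proof}
Take points $c_{i,0},c_{i,1},y_i$ for $i\in[q]$, and $k-1$ extra points. Let
$\dist(y_i,c_{i,x})=1$, and let $\dist(c_{i,x},c_{i',x'})=1$ for $i\ne i'$. All
other positive distances are $2$. Given $x\in\{0,1\}^q$ and $i\in[q]$, the window
consists of $c_{1,x_1},\dots,c_{q,x_q}$, then $y_i$, then the extra points. The
only solution of radius below $2$ consists of $c_{i,x_i}$ and the extra points,
and its radius is $1$. So $x_i$ can be recovered from a state that was computed
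without knowing $i$. The one-way randomized communication complexity of this
indexing problem is $\Omega(q)$ \cite{KNR}.
\end{proof}

\subsection{Ratios below 3}\label{sec:lbthree}
\begin{Theorem}\label{thm:lbthree}
Let $k\ge5$, $z\ge0$, $q\ge2$ and $h=\lfloor(k-3)/2\rfloor$. For each of the two
variants, there are a space $\X$ with distances in $\{0,1,2,3\}$ and
$\log|\X|=O(k^2q\log q)$, and a window length $N\le(z+1)(kq)^{O(k)}$, such that
every algorithm with ratio below $3$ needs more than $q^h/400$ bits.
\end{Theorem}

The stream has $q^h$ positions, each with a random label. At the position where
the window starts, we plant points that cannot all be covered cheaply without
knowing that label. The algorithm does not notice the planting, so it has to
remember information about a constant fraction of the labels.

\subsubsection{Construction}
Put $T=q^h$ and $H=2^{40}kT^2$. A \emph{position} is a string
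$t=(t_h,\dots,t_1)\in[q]^h$, and positions are ordered lexicographically. Let
$\lev(s,t)$ be the largest $\ell$ with $s_\ell\ne t_\ell$, or $0$ if $s=t$. Then
\begin{equation}\label{eq:lev}
\lev(s',t)=\max\{\lev(s',s),\lev(s,t)\}\qquad\text{for }s'\le s\le t .
\end{equation}
A \emph{table} $P$ has an entry $P[\ell,a]\in[H]$ for each $\ell\in[h]$ and
$a\in[q]$. We define a graph with three kinds of vertices.
\begin{itemize}
\item A \emph{data vertex} $(t,\theta,i,c,Q)$ has a position $t$, a label
$\theta\in[H]$, an index vector $i\in[H]^h$, and colors $c=(c_0,\dots,c_h)$ with
$c_\ell\in\{0,\dots,\ell\}$. It also has a partial table $Q$, with entries
$Q[\ell,a]$ only for $a<t_\ell$.
\item A \emph{hub} $(s,\theta,g,P)$ has a position, a label, a color
$g\in\{0,\dots,h\}$ and a table.
\item A \emph{guard} $(s,g,P)$ is adjacent exactly to the hubs $(s,\theta,g,P)$,
$\theta\in[H]$.
\end{itemize}
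Hub $(s,\theta,g,P)$ is adjacent to data vertex $(t,\theta',i,c,Q)$ if $s\le t$
and, with $\lambda=\lev(s,t)$:
\begin{enumerate}
\item[(a)] $c_\lambda=g$;
\item[(b)] for every $\ell\ge\max\{\lambda,1\}$, we have
$Q[\ell,a]=P[\ell,a]$ for all $a<t_\ell$, and $i_\ell\ne P[\ell,t_\ell]$;
\item[(c)] if $\lambda=0$, then $\theta'=\theta$.
\end{enumerate}
For the free variant there are no other edges. For the standard variant, hubs
carry no label, condition (c) is dropped, and data vertices that differ only in
their colors are adjacent.

The space $\X$ consists of two disjoint copies of the graph, together with one
isolated vertex if $k$ is even. Its metric is the shortest-path distance truncated
at $3$. We have $\log|\X|=O(hq\log H)=O(k^2q\log q)$.

We now define a random stream. Each position $t$ gets a uniform label $\theta_t$,
shared by the two copies. In each copy, every nonempty prefix
$(t_h,\dots,t_\ell)$ gets a uniform \emph{pointer} in $[H]$. Let $P_t[\ell,a]$ be
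the pointer of the prefix $(t_h,\dots,t_{\ell+1},a)$. The \emph{block} of position
$t$ in a copy is obtained by drawing $T$ uniform index vectors $i$ and listing the
vertices $(t,\theta_t,i,c,Q)$ for each of them and for all $c$, where $Q$ is the
restriction of $P_t$. All these choices are independent. The stream lists the two
blocks of every position, in increasing order of position.

Next we draw a uniform position $s$ and a uniform copy, called the \emph{target}.
In the block of $s$ in the target, we replace a uniformly chosen index vector by
\[
\pi=(P_s[1,s_1],\dots,P_s[h,s_h]).
\]
The $(h+1)!$ resulting vertices are called \emph{planted}.

The stream ends with a \emph{tail}. It contains the guards $(s,g,P_s)$,
$0\le g\le h$, of both copies, and the isolated vertex if there is one. In the
standard variant it also contains the hubs of these guards. We repeat tail
vertices until the window, of length $N=2T^2(h+1)!+2k$, starts with the first
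block of $s$, and then make the query. The \emph{null} distribution is defined in
the same way, but with no replacement.

\subsubsection{Analysis}
\begin{Lemma}\label{lem:opt}
With probability at least $0.99$, the optimal radius is at most $1$.
\end{Lemma}
\begin{proof}
Except with probability $2hT^2/H<0.01$, every index vector $i$ that was not
replaced satisfies $i_\ell\ne P_t[\ell,t_\ell]$ for all $\ell$, where $t$ is its
position. Also, $P_t[\ell,\cdot]=P_s[\ell,\cdot]$ for
$\ell\ge\max\{\lev(s,t),1\}$. Hence, in each copy, the $h+1$ hubs
$(s,\theta_s,g,P_s)$ cover within distance $1$ all vertices of $W$ that are not
planted.

In the standard variant these hubs are in $W$, and any planted vertex covers the
other planted vertices. In the free variant, the planted vertices are covered by
the hub $(s,\theta_s,0,P')$, where $P'$ is obtained from $P_s$ by changing each
entry $[\ell,s_\ell]$. This makes $2h+3$ centers. If $k$ is even, the remaining
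center covers the isolated vertex.
\end{proof}

\begin{Lemma}\label{lem:forced}
In every solution of radius below $3$, either some center has label $\theta_s$, or
the target contains more centers than the other copy.
\end{Lemma}
\begin{proof}
The vertices within distance $2$ of guard $(s,g,P_s)$ are the guard, its hubs, and
their data neighbors. By (a), these sets are disjoint for different $g$. So each
copy contains at least $h+1$ centers, while the two together contain at most
$2h+3$. Suppose that the conclusion fails. Then the target contains exactly $h+1$
centers $y_0,\dots,y_h$, with $y_g$ within distance $2$ of guard $g$, and none has
label $\theta_s$. We will find a planted vertex at distance $3$ from all of them.

By (b), no hub of these guards is adjacent to a planted vertex, so no $y_g$ is
planted. The only neighbors of planted vertices are hubs and other planted
vertices. Consequently, if $y_g$ is within distance $2$ of a planted vertex $p$,
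then $y_g$ is a data vertex and some hub is adjacent to both. Let this hub have
position $s'\le s$ and table $P'$. Let $t\ge s$ be the position of $y_g$, and put
$\lambda=\lev(s,t)$ and $\ell=\lev(s',s)$. Since $y_g$ is adjacent to a hub of
guard $g$, condition (a) gives $g=c_\lambda(y_g)\le\lambda$.

We claim that $\ell>\lambda$. Otherwise $\lev(s',t)=\lambda$ by \eqref{eq:lev}.
If $\lambda=0$, then $y_g$ has label $\theta_s$, by (c) in the free variant and
because $y_g\in W$ in the standard one. This was excluded. If $\lambda\ge1$, then
$s_\lambda<t_\lambda$. Applying (b) to $y_g$ and its two hubs gives
$P'[\lambda,s_\lambda]=P_s[\lambda,s_\lambda]=\pi_\lambda$. But
$\lambda\ge\max\{\ell,1\}$, so (b) applied to $p$ gives
$\pi_\lambda\ne P'[\lambda,s_\lambda]$. This contradiction proves the claim.

Thus $\ell>g$ and $\lev(s',t)=\ell$, and (a) gives $c_\ell(p)=c_\ell(y_g)$. Now,
for each $\ell$, choose $c_\ell\in\{0,\dots,\ell\}$ different from $c_\ell(y_g)$
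for all data vertices $y_g$ with $g<\ell$. This is possible because at most $\ell$
values are excluded. The planted vertex with these colors is within distance $2$
of no center, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbthree}]
Suppose that $S\le T/400$. Let $A$ be the event that a returned center has label
$\theta_s$, and $A'$ the event that the target receives more centers than the
other copy. By Lemmas~\ref{lem:opt} and~\ref{lem:forced},
$\Pr[A\cup A']\ge2/3-0.01$.

We first compare with the null distribution. Fix the random bits of the algorithm
and all choices except $\pi$ and the index vectors $Y_1,\dots,Y_T$ listed in the
block of $s$ in the target. Under both distributions the $Y_j$ are independent and
uniform. Under the null distribution $\pi$ is uniform and independent of them.
Under the planted one, $\pi=Y_J$ for an independent uniform $J\in[T]$.

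A partial table at position $t$ contains only pointers of prefixes all of whose
extensions precede $t$. So no partial table at a position $t\le s$ involves $\pi$.
Hence the state $\sigma$ reached after this block is a function of
$Y_1,\dots,Y_T$, and the output is a function of $(\sigma,\pi)$. By independence,
$\sum_jI(Y_j;\sigma)\le S$. By Pinsker's inequality and concavity, the two laws of
$(\sigma,\pi)$ have total variation distance at most
\[
\frac1T\sum_{j=1}^T\sqrt{I(Y_j;\sigma)}\le\sqrt{S/T}\le\frac1{20}.
\]
Under the null distribution we therefore have
$\Pr[A\cup A']\ge2/3-0.06>0.6$.

We now bound the same probability from above. The null stream is independent of
the target, so $\Pr[A']\le1/2$. For $A$, fix everything except $s$ and the labels,
and let $\sigma'$ be the state just before the tail. It does not depend on $s$,
and $\sum_tI(\theta_t;\sigma')\le S$. The tail contains no labels, so for each
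value of $s$ the output is a function of $\sigma'$, and it contains at most $k$
labels. If $p_t$ is the probability that $\theta_t$ is among them when $s=t$, then
the entropy of $\theta_t$ given $\sigma'$ is at most
$1+p_t\log_2k+(1-p_t)\log_2H$. That is,
$p_t\log_2(H/k)\le1+I(\theta_t;\sigma')$. Averaging over $t$ gives
$\Pr[A]\le(1+S/T)/40\le1/20$. Hence $\Pr[A\cup A']\le0.55$, a contradiction.
\end{proof}

Fixing $k$ and letting $q$ grow, we obtain the following.

\begin{Corollary}
For every fixed $k\ge5$ and for either variant, a ratio below $3$ requires
$\Omega_k((D/\log D)^{\lfloor(k-3)/2\rfloor})$ bits in the worst case over known
spaces of dimension $D$. In particular, for no function $f$ and constant $c$ can
such a ratio be achieved with $f(k)\,((z+1)D\log(N\Delta))^c$ bits.
\end{Corollary}

\section{Conclusions}\label{sec:concl}
When the space is known, sliding window $k$-center with outliers needs memory
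exponential in the dimension for ratios below $2$, but for no ratio above $2$.
Between $2$ and $3$ the memory is a polynomial in the dimension of degree
$\Theta(k)$, and randomization does not change this. Above $3$, with free centers,
it is polynomial in $k$ and in the dimension together.

Three questions remain. The first is the exact degree, which lies between about
$k/2$ and about $k$. The second is the best ratio for the standard variant with
memory polynomial in $k$ and $D$. For $z=0$ it lies between $3$ and $4$, by
Theorem~\ref{thm:lbthree} and \cite{GHM}. The third is the part of the question of
\cite{PPP} that concerns time: whether, for fixed $k$ and in normed spaces, ratio
$2+\eps$ is possible with update time polynomial in the dimension as well.

\end{document}
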